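# Sharp linear rates for improved steepest descent methods in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Tang and Yang (arXiv:2311.08109) introduced two modifications, MSD-I and MSD-II, of the multi-objective steepest descent method. For $m$ strongly convex objectives with condition number $\kappa$ and Armijo parameter $\rho\le 1/2$, they obtained the convergence factor $1-\Theta(\rho/\kappa^2)$ for MSD-I. The standard analysis of Armijo steps gives $1-\Theta(\rho/\kappa)$. We prove that the worst-case factor of the unchanged algorithm is $1-\Theta((\rho+1/m)/\kappa)$ for all sufficiently large $\kappa$. For every $\kappa\ge\max\{2,m\}$, our upper and lower bounds agree up to a logarithm. We also answer the question, left open by those authors, of the convergence of MSD-II. It converges linearly when each objective has condition number below $2$, and this threshold cannot be raised. With a simple safeguard it converges linearly for all condition numbers, at a rate unaffected by the relative scaling of the objectives.

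## 1. Introduction

We begin with the minimization of a single smooth function $f$ over $\mathbb R^n$. The steepest descent method moves along $-\nabla f$, so its speed is decided by the stepsize. Several authors have therefore multiplied the stepsize by a correction factor. Raydan and Svaiter [1] chose this factor at random, while Andrei [2] and Stanimirović and Miladinović [3] derived it from curvature estimates.

Our subject is the multi-objective problem
$$\min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top \tag{1}$$
with continuously differentiable components. Fliege and Svaiter [4] defined a steepest descent direction $v(x)$ for (1). Together with an Armijo stepsize $t_k$, it gives the multi-objective steepest descent (MSD) algorithm. W. Chen, Tang and Yang [5] brought the correction factor into this setting through the iteration
$$x^{k+1}=x^k+\theta_kt_kv(x^k). \tag{2}$$
Their two rules for $\theta_k$ define the algorithms MSD-I and MSD-II. Their main theorem [5, Theorem 3.2] states that MSD-I converges R-linearly when the Hessians have eigenvalues in $[a,b]$ with $0<a\le1\le b$. The factor proved there for the squared distance is no smaller than $1-\rho/(4\kappa^2)$, where $\kappa=b/a$ and $\rho$ is the Armijo parameter. The convergence of MSD-II, the faster method in their experiments, is posed as an open question [5, Remark 4.1].

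A better dependence on $\kappa$ is known for related methods. Factors $1-\Theta(1/\kappa)$ were obtained for MSD by Fliege, Vaz and Vicente [6] and Zeng, Dai and Huang [7], and for its proximal version by Tanabe, Fukuda and Yamashita [8]. For a general Armijo parameter, the merit function argument gives $1-\Theta(\rho/\kappa)$; see J. Chen, Tang and Yang [9, Theorem 5.1]. The factor $\rho$ matters, since the customary value is $10^{-4}$. For ordinary backtracking it cannot be removed, even with one objective [10, Example 15]. The methods of [9] reach better rates by rescaling the objectives in the direction subproblem and by adding momentum, and so leave the class (2). More recently, Jiang [11] proved sublinear rates for multi-objective stepsizes based on curvature estimates.

The aim of this paper is to determine how fast the two algorithms of [5] converge. For fixed backtracking ratio and $\rho\le1/2$, we show that the worst-case factor of MSD-I is
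$$1-\Theta\Big(\frac{\rho+1/m}{\kappa}\Big)\qquad\text{when }\kappa\ge\max\{2,\,m,\,2^{1/(m\rho)}\}. \tag{3}$$
For $\kappa\ge\max\{2,m\}$ the same holds up to a factor $\ln(2+1/(m\rho))$. Thus the rate does not deteriorate as $\rho\to0$ for a fixed number of objectives, whereas the order $\rho/\kappa$ is exact when $m\ge1/\rho$. The upper bound uses a potential that adds the logarithms of the $m$ objective gaps. The lower bound is a run in which the objectives make progress one at a time. For MSD-II we find the threshold for global convergence, and we give a safeguarded version, still of the form (2), whose rate depends only on the condition numbers of the individual objectives.

The paper is arranged as follows. Section 2 collects notation and known tools. Sections 3 and 4 prove the convergence results for MSD-I and MSD-II. Section 5 constructs the examples that show their sharpness, and Section 6 concludes.

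## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\langle m\rangle=\{1,\dots,m\}$, and $\preceq$ for the componentwise order.

**Definition 2.1.** A point $\bar x$ is *Pareto optimal* for (1) if $F(x)\preceq F(\bar x)$ implies $F(x)=F(\bar x)$.

Let $\lambda(x)$ be any minimizer of $\|\sum_i\lambda_i\nabla F_i(x)\|$ over the unit simplex. The steepest descent direction is $v(x)=-\sum_i\lambda_i(x)\nabla F_i(x)$, and $x$ is *Pareto critical* if $v(x)=0$. The map $v$ is continuous [4]. Since $-v(x)$ is the projection of the origin onto the convex hull of the gradients,
$$\max_{i\in\langle m\rangle}\langle\nabla F_i(x),v(x)\rangle=-\|v(x)\|^2. \tag{4}$$

**Remark 2.1.** Suppose that $\langle\nabla F_j(x),\nabla F_i(x)\rangle>\|\nabla F_i(x)\|^2$ for all $j\ne i$. By the Cauchy–Schwarz inequality, every other convex combination of the gradients is longer than $\nabla F_i(x)$. Hence $\lambda(x)$ is the $i$-th unit vector and $v(x)=-\nabla F_i(x)$.

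We measure progress by the merit function of Tanabe, Fukuda and Yamashita [12],
$$u(x)=\sup_{y\in\mathbb R^n}\min_{i\in\langle m\rangle}\{F_i(x)-F_i(y)\}.$$
It is nonnegative, and it is positive at noncritical points. The supremum may be restricted to those $y$ with $F(y)\preceq F(x)$.

We shall use two known results on smooth convex functions.

**Proposition 2.1** ([13, Theorems 2.1.5 and 2.1.12]). *Let $\varphi$ be $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^n$, and let $y=\nabla\varphi(x+d)-\nabla\varphi(x)$. Then*
$$\mu\|d\|^2\le\langle y,d\rangle\le L\|d\|^2,\qquad \|y\|^2\le L\langle y,d\rangle,\qquad \Big\|y-\frac{L+\mu}2d\Big\|\le\frac{L-\mu}2\|d\|.$$

A function $\varphi$ *interpolates* a triple $(x,g,f)$ if $\nabla\varphi(x)=g$ and $\varphi(x)=f$.

**Proposition 2.2** ([14, Theorem 4]). *A finite set of triples is interpolated by a convex function with $L$-Lipschitz gradient on $\mathbb R^n$ if and only if $f'-f-\langle g,x'-x\rangle\ge\|g'-g\|^2/(2L)$ for every ordered pair $(x,g,f)$, $(x',g',f')$ of its members.*

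The following consequence is the form needed in Section 5.

**Lemma 2.1.** *Let $c,\epsilon\in(0,1]$. Suppose that every ordered pair from a countable set of triples satisfies*
$$f'-f-\langle g,x'-x\rangle\ge c\big(\|x'-x\|^2+\epsilon\|g'-g\|^2\big). \tag{5}$$
*Then the set is interpolated by a $c$-strongly convex function with $3/(c\epsilon)$-Lipschitz gradient.*

*Proof.* Replace each triple by $(x,\,g-cx,\,f-\frac c2\|x\|^2)$. This lowers the left side of (5) by $\frac c2\|x'-x\|^2$, and what remains is at least $\frac{c\epsilon}4\|g'-g-c(x'-x)\|^2$. So Proposition 2.2 applies to every finite subset of the new triples, with $L=2/(c\epsilon)$. Take interpolants of an increasing sequence of finite subsets that exhausts the set. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with its gradients. Add $\frac c2\|x\|^2$ to the limit. $\square$

## 3. The first improvement scheme

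This section proves the upper bound in (3). Fix $\rho,\delta\in(0,1)$, and write $v^k=v(x^k)$ and $\lambda^k=\lambda(x^k)$. By (4), the Armijo condition for a total stepsize $\alpha$ along $v^k$ reads
$$F_i(x^k+\alpha v^k)\le F_i(x^k)-\rho\alpha\|v^k\|^2\qquad\text{for all }i\in\langle m\rangle. \tag{6}$$
MSD-I uses $\theta_k=1/\tau_k$ in (2). We state it in terms of $\alpha_k=t_k/\tau_k$.

**Algorithm 1 (MSD-I [5]).** Given $x^0$ and $\tau_0=1$, repeat for $k=0,1,\dots$

1. Compute $\lambda^k$ and $v^k$. Stop if $v^k=0$.
2. Let $\alpha_k$ be the largest of the numbers $\delta^j/\tau_k$, $j=0,1,\dots$, that satisfies (6). Put $x^{k+1}=x^k+\alpha_kv^k$.
3. Define $\tau_{k+1}$ by
$$\langle\lambda^k,F(x^k)-F(x^{k+1})\rangle=\Big(1-\frac{\alpha_k\tau_{k+1}}2\Big)\alpha_k\|v^k\|^2, \tag{7}$$
and reset it to $1$ if it is negative.

Here and in Section 4 we consider runs that do not stop, since otherwise there is nothing to prove. Our assumption is the following.

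**(A1)** Each $F_i$ is convex. There are constants $0<a\le1\le b$ such that, for all $i$ and all $x,y$ in $\mathcal L=\{x:F(x)\preceq F(x^0)\}$,
$$\frac a2\|y-x\|^2\le F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle\le\frac b2\|y-x\|^2.$$

This covers the strongly convex problems of [5, Theorem 3.2] and requires no second derivatives. It makes $\mathcal L$ convex and compact. Put
$$\kappa=\frac ba,\qquad \sigma=\min\{1,2\delta(1-\rho)\},\qquad u_k=u(x^k),\qquad \beta_k=\frac{\alpha_k\|v^k\|^2}{u_k}.$$
The first two lemmas follow the usual merit function analysis (compare [8, 9]).

**Lemma 3.1.** *Assume (A1). If $x\in\mathcal L$ and $F(y)\preceq F(x)$, then*
$$\langle\lambda(x),F(x)-F(y)\rangle\le\frac{\|v(x)\|^2}{2a},\qquad \frac a8\|y-x\|^2\le u(x)\le\frac{\|v(x)\|^2}{2a}.$$

*Proof.* By (A1),
$$\langle\lambda(x),F(x)-F(y)\rangle\le\langle v(x),y-x\rangle-\frac a2\|y-x\|^2\le\frac{\|v(x)\|^2}{2a}.$$
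Taking the supremum over $y$ gives the upper bound on $u(x)$. For $w=(x+y)/2$, (A1) yields $F_i(x)+F_i(y)-2F_i(w)\ge\frac a4\|y-x\|^2$. Hence $F_i(x)-F_i(w)\ge\frac a8\|y-x\|^2$ for every $i$, which gives the lower bound. $\square$

**Lemma 3.2.** *Assume (A1). The iterates of MSD-I lie in $\mathcal L$ and satisfy*
$$a\le\tau_k\le b,\qquad \frac\sigma b\le\alpha_k\le\frac1{\tau_k},\qquad \beta_k\ge2a\alpha_k,\qquad u_{k+1}\le(1-\rho\beta_k)u_k. \tag{8}$$
*They converge to a Pareto optimal point $\bar x$, and $F(\bar x)\preceq F(x^k)$ for all $k$.*

*Proof.* By (6) all objectives decrease, so $x^k\in\mathcal L$. Then (7) and (A1) give $\tau_{k+1}\in[a,b]$.

Let $\bar\alpha>0$ be the largest $\alpha$ with $F(x^k+\alpha v^k)\preceq F(x^k)$. For $0\le\alpha\le\bar\alpha$, (A1) and (4) give
$$F_i(x^k+\alpha v^k)\le F_i(x^k)-\alpha(1-b\alpha/2)\|v^k\|^2.$$
At $\bar\alpha$ some objective returns to its value at $x^k$, so $\bar\alpha\ge2/b$. Thus (6) holds for $0<\alpha\le2(1-\rho)/b$. Either $\alpha_k=1/\tau_k\ge1/b$, or $\alpha_k/\delta$ was rejected. In both cases $\alpha_k\ge\sigma/b$.

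The third inequality of (8) follows from Lemma 3.1, and the fourth from (6) and the definition of $u$. Therefore $u_k\to0$. By Lemma 3.1, $\|x^l-x^k\|^2\le8u_k/a$ for $l\ge k$, so the iterates converge to some $\bar x$ with $F(\bar x)\preceq F(x^k)$. Then $u(\bar x)\le u_k$ for all $k$, so $u(\bar x)=0$. By Lemma 3.1 again, $F(y)\preceq F(\bar x)$ forces $y=\bar x$. $\square$

To go further, we follow the objectives separately. Fix $N\ge1$ and define
$$D_i^k=F_i(x^k)-F_i(\bar x),\qquad U=u_0+\max_iD_i^0,\qquad \Lambda=\ln\frac U{u_N},$$
$$\Phi_k=\sum_{i=1}^m\ln(D_i^k+u_N),\qquad \gamma_k=1-\frac{\alpha_k\tau_{k+1}}2.$$
Each term of $\Phi_k$ is nonincreasing in $k$, and $\gamma_k>0$ by (6) and (7). From (8) and $u_N\le D_i^k+u_N\le U$ we obtain
$$\rho\sum_{k<N}\beta_k\le\Lambda,\qquad \Phi_0-\Phi_N\le m\Lambda. \tag{9}$$
The next lemma gives two estimates for the decrease of $\Phi_k$, neither of which involves the factor $\rho$.

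**Lemma 3.3.** *Assume (A1).*

(i) *For $k<N$, we have $\Phi_k-\Phi_{k+1}\ge\sigma\gamma_k/\kappa$.*

(ii) *Let $W\le\kappa$ be a positive integer, let $\omega=\sigma W/\kappa$, and let $0\le j\le N-W$. Then*
$$\omega\le128(\Phi_j-\Phi_{j+W})+64\sum_{k=j}^{j+W-1}\min\{\beta_k^2/\omega,\ \omega\}.$$

*Proof.* Since $1-t\le-\ln t$ and $u_N\le u_j$, for $j\le k\le N$ and every $i$ we have
$$D_i^j-D_i^k\le(\Phi_j-\Phi_k)(D_i^j+u_j). \tag{10}$$

(i) Apply (10) to the indices $k$ and $k+1$, multiply by $\lambda_i^k$ and sum over $i$. By (7) and Lemma 3.1,
$$\gamma_k\alpha_k\|v^k\|^2\le(\Phi_k-\Phi_{k+1})\,\|v^k\|^2/a.$$
It remains to use $a\alpha_k\ge\sigma/\kappa$.

(ii) We may assume that $\Phi_j-\Phi_{j+W}<\omega/128$. Let $y$ attain the supremum defining $u_j$, and put
$$w=\frac{y+\bar x}2,\qquad t=\frac\omega{32},\qquad z=x^j+t(w-x^j).$$
By convexity, $F_i(w)\le F_i(x^j)-\frac12(D_i^j+u_j)$, and hence $F_i(z)\le F_i(x^j)-\frac t2(D_i^j+u_j)$. For $j\le k<j+W$, (10) gives $F_i(x^k)\ge F_i(x^j)-\frac t4(D_i^j+u_j)$. Therefore
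$$\langle v^k,z-x^k\rangle\ge\langle\lambda^k,F(x^k)-F(z)\rangle\ge tu_j/4.$$
By (8), $\alpha_k\ge\omega/(aW)$ and $\alpha_k^2\|v^k\|^2=\alpha_k\beta_ku_k\le\beta_k^2u_j/(2a)$. By Lemma 3.1, $\|x^j-z\|^2\le8t^2u_j/a$. Expanding $\|x^{k+1}-z\|^2$ and summing over $k$, as in the analysis of subgradient methods, we get
$$0\le\|x^{j+W}-z\|^2\le\frac{u_j}a\Big(8t^2-\frac{\omega t}2+\frac12\sum_{k=j}^{j+W-1}\beta_k^2\Big).$$
Thus $\sum_k\beta_k^2\ge\omega^2/64$. This proves the claim when all these $\beta_k$ are at most $\omega$. Otherwise one of the minima equals $\omega$, and the claim is immediate. $\square$

We can now prove the main convergence result.

**Theorem 3.1.** *Assume (A1). Let $h=\min\{\kappa,\,1+1/(m\rho)\}$ and $S=1+\lfloor\log_2\kappa\rfloor$, and let $M$ be the smallest of*
$$M_1=\frac1{2\rho},\qquad M_2=m\Big(4+\log_2\frac h\sigma\Big),\qquad M_3=128m+\frac{256}{\rho S}.$$
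*Then MSD-I converges to a Pareto optimal point $\bar x$, and for every $N\ge1$,*
$$\frac a8\|x^N-\bar x\|^2\le u(x^N)\le U\exp\Big(1-\frac{\sigma N}{M\kappa}\Big).$$

*Proof.* By Lemmas 3.1 and 3.2, it suffices to show that $\sigma N/\kappa\le M(\Lambda+1)$.

*Case 1: $M=M_1$.* By (8) and (9), $\Lambda\ge2\rho\sigma N/\kappa$.

*Case 2: $M=M_2$.* Here we use that a step with small $\gamma_k$ nearly halves the next trial stepsize. Put
$$\phi_k=\ln\min\{b\alpha_k,h\},\qquad r_k=\ln2+\phi_{k+1}-\phi_k,\qquad \ell=\ln(2h/\sigma).$$
Since $\ln\sigma\le\phi_k\le\ln h$, we have $r_k\le\ell$ and $\sum_{k<N}r_k\ge N\ln2-\ell$.

Suppose that $b\alpha_k\le h$. Then $\alpha_k\tau_{k+1}\le\alpha_k/\alpha_{k+1}\le e^{\phi_k-\phi_{k+1}}$, so $\gamma_k\ge1-e^{-r_k}$. We have $1-e^{-r}\ge r/(1+r)$ for $r\ge0$, and $\gamma_k>0$ in any case. With Lemma 3.3(i) this gives
$$r_k\le(1+\ell)\gamma_k\le(1+\ell)\frac\kappa\sigma(\Phi_k-\Phi_{k+1}).$$

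Suppose instead that $b\alpha_k>h$. Since $b\alpha_k\le\kappa$, we must have $h=1+1/(m\rho)$. Also $\phi_{k+1}\le\phi_k$. Hence
$$r_k\le\ln2<m\rho b\alpha_k\le m\kappa\rho\beta_k/2.$$

Summing over $k<N$ and using (9), we obtain
$$N\ln2\le\ell+(1+\ell)\frac{m\kappa}\sigma\Lambda+\frac{m\kappa}2\Lambda\le\Big(\ell+\frac32\Big)\frac{m\kappa}\sigma(\Lambda+1).$$
The claim follows because $(\ell+\frac32)/\ln2\le4+\log_2(h/\sigma)$.

*Case 3: $M=M_3$.* Apply Lemma 3.3(ii) to $\lfloor N/W\rfloor$ disjoint windows of length $W$. Since $\omega\le1$, (9) gives
$$\frac{\sigma N}\kappa-1\le128m\Lambda+64\sum_{k<N}\min\{\beta_k^2/\omega,\ \omega\}. \tag{11}$$
Let $W$ run through $1,2,4,\dots,2^{S-1}$. The corresponding values of $\omega$ form a geometric progression with ratio $2$. For fixed $k$, the minima with $\omega\le\beta_k$ add up to at most $2\beta_k$, and so do those with $\omega>\beta_k$. Averaging (11) over these $S$ values and using (9), we find
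$$\frac{\sigma N}\kappa-1\le128m\Lambda+\frac{256}S\sum_{k<N}\beta_k\le M_3\Lambda.$$
As $M_3\ge1$, the proof is complete. $\square$

**Remark 3.1.** The constant $M_1$ is what the known argument gives; the new bounds are $M_2$ and $M_3$. The experiments in [5] use $\rho=10^{-4}$ and $\delta=1/2$. For two objectives these values give $M_1=5000$, whereas $M_2<33$ for every $\kappa$. For fixed $m$, $\delta$ and $\kappa$, the constant $M_2$ stays bounded as $\rho\to0$.

## 4. The second improvement scheme

We turn to the open question of [5]. Let $\varphi_k=\sum_i\lambda_i^kF_i$, so that $\nabla\varphi_k(x^k)=-v^k$. MSD-II first finds the largest $t_k\in\{1,\delta,\delta^2,\dots\}$ satisfying (6). It then sets $x^{k+1}=x^k+s_kv^k$, where
$$s_k=\theta_kt_k=\frac{t_k\|v^k\|^2}{\langle\nabla\varphi_k(x^k+t_kv^k)-\nabla\varphi_k(x^k),\,v^k\rangle}. \tag{12}$$
This step may increase some objectives, so we make a global assumption.

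**(A2)** Each $F_i$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient on $\mathbb R^n$, where $\mu_i>0$.

Put $\kappa_*=\max_iL_i/\mu_i$. This can be arbitrarily smaller than the common condition number $\max_iL_i/\min_i\mu_i$. The function $\varphi_k$ has the constants $\bar\mu_k=\sum_i\lambda_i^k\mu_i$ and $\bar L_k=\sum_i\lambda_i^kL_i\le\kappa_*\bar\mu_k$. By Proposition 2.1,
$$1/\bar L_k\le s_k\le1/\bar\mu_k. \tag{13}$$
In place of function values, we follow $\|v^k\|$.

**Lemma 4.1.** *Assume (A2). Let $x^{k+1}=x^k+\alpha_kv^k$ with $0<\alpha_k\le1/\bar\mu_k$. Suppose that $\|\nabla\varphi_k(x^{k+1})\|\le r\|v^k\|$ for all $k$, where $r<1$. Then $\|v^{k+1}\|\le r\|v^k\|$, and the iterates converge to a Pareto optimal point $\bar x$ with*
$$\|x^k-\bar x\|\le\frac{r^k\|v^0\|}{(1-r)\min_i\mu_i}.$$

*Proof.* The vector $\lambda^k$ is feasible in the problem defining $\lambda^{k+1}$, so $\|v^{k+1}\|\le\|\nabla\varphi_k(x^{k+1})\|$. Summing the step lengths gives convergence and the stated bound. By continuity, $v(\bar x)=0$. Thus $\bar x$ is the unique minimizer of a convex combination of the objectives, and hence is Pareto optimal. $\square$

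**Theorem 4.1.** *Assume (A2). The conclusions of Lemma 4.1 hold for MSD-II in each of the following cases:*

(i) *$\kappa_*<2$, with $r=\kappa_*-1$;*

(ii) *all $F_i$ are quadratic and $\kappa_*<3+2\sqrt2$, with $r=(\kappa_*-1)/(2\sqrt{\kappa_*})$.*

*Proof.* (i) The last inequality of Proposition 2.1 and (13) give
$$\|\nabla\varphi_k(x^{k+1})\|\le\max\{1-s_k\bar\mu_k,\ s_k\bar L_k-1\}\|v^k\|\le(\kappa_*-1)\|v^k\|.$$

(ii) Let $A=\nabla^2\varphi_k$. Then $s_k=\|v^k\|^2/\langle Av^k,v^k\rangle$, and the Kantorovich inequality gives
$$\frac{\|\nabla\varphi_k(x^{k+1})\|^2}{\|v^k\|^2}=\frac{\|v^k\|^2\|Av^k\|^2}{\langle Av^k,v^k\rangle^2}-1\le\frac{(\kappa_*+1)^2}{4\kappa_*}-1=r^2.$$

In both cases $r<1$, so Lemma 4.1 applies. $\square$

Section 5 shows that a restriction on $\kappa_*$ is necessary in both parts. We remove it by backtracking from $s_k$, using the gradient test that Nesterov [15] employed in scalar optimization.

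**Algorithm 2 (safeguarded MSD-II).** Given $x^0$, repeat for $k=0,1,\dots$

1. Compute $\lambda^k$ and $v^k$. Stop if $v^k=0$. Otherwise compute $s_k$ by (12).
2. For $s=s_k,\delta s_k,\delta^2s_k,\dots$, evaluate $g(s)=\nabla\varphi_k(x^k+sv^k)$ until $\|g(s)\|^2\le-\langle g(s),v^k\rangle$.
3. Among the values tried, let $\alpha_k$ minimize $\|g(s)\|$. Put $x^{k+1}=x^k+\alpha_kv^k$.

**Theorem 4.2.** *Assume (A2). Step 2 of Algorithm 2 tries at most $1+\lceil\log_{1/\delta}\kappa_*\rceil$ values, and the conclusions of Lemma 4.1 hold with $r=\sqrt{1-\delta/\kappa_*}$.*

*Proof.* With $y=g(s)+v^k$, the test reads $\|y\|^2\le\langle y,v^k\rangle$. By Proposition 2.1, it holds whenever $s\le1/\bar L_k$. Together with (13), this bounds the number of trials and shows that the last value tried satisfies $s\ge\delta/\bar L_k$. For that value,
$$\|g(s)\|^2\le\|v^k\|^2-\langle y,v^k\rangle\le(1-s\bar\mu_k)\|v^k\|^2\le(1-\delta/\kappa_*)\|v^k\|^2.$$
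Since $\|g(\alpha_k)\|\le\|g(s)\|$, Lemma 4.1 applies. $\square$

**Remark 4.1.** The closest earlier result is [9, Theorem 4.1], where the factor $\sqrt{1-1/\kappa_*}$ is obtained by dividing each objective by $L_i$ in the direction subproblem. Theorem 4.2 reaches the same order with the original direction, one subproblem per iteration and no knowledge of the constants. It does not guarantee that every objective decreases.

## 5. Worst-case examples

### 5.1. The MSD-I algorithm

We first prove the lower bound in (3).

**Theorem 5.1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $\rho\in(0,1/2]$, $m\ge1$ and $\kappa\ge2$, and put $\eta=\rho+1/m+1/\kappa$. There exist a dimension $n$, a point $x^0\ne0$, constants $0<a\le1\le b$ with $b/a\le\kappa$, and $a$-strongly convex functions $F_1,\dots,F_m$ with $b$-Lipschitz gradients on $\mathbb R^n$, all minimized at $0$, for which MSD-I satisfies*
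$$\|x^k\|\ge C_\delta^{-1}\exp(-C_\delta\eta k/\kappa)\,\|x^0\|\qquad\text{for all }k\ge0.$$

*Proof.* Let $\eta_0>0$ be a small constant depending on $\delta$. If $\eta\ge\eta_0$, the classical zigzag of steepest descent suffices. Take $a=2/(\kappa+1)$, $b=\kappa a$, $x^0=(1/a,1/b)$, and $F_i(x)=\frac12(ax_1^2+bx_2^2)$ for all $i$. By induction, the two components of the gradient have equal size and $\alpha_k=\tau_k=1$. Hence $\|x^k\|=(\frac{\kappa-1}{\kappa+1})^k\|x^0\|\ge e^{-4k/\kappa}\|x^0\|$.

Now let $\eta<\eta_0$. The run will consist of phases. In each phase one objective, the *leader*, supplies the direction for a number of short steps of order $\kappa$. The other objectives, the *followers*, hardly change. A long step then leads to a slightly smaller copy of the starting configuration, with a new leader. We prescribe points, gradients and values, and obtain the functions from Lemma 2.1.

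Put
$$\vartheta=\frac1{200},\qquad \epsilon=\frac{\delta^J}{2\vartheta(1-\rho)},\qquad \nu=\rho+\frac1m+\epsilon,\qquad \zeta=1-B\nu.$$
The absolute constant $B$ is chosen in Step 3, and the positive integer $J$ in Step 6. In Steps 1–5 we assume that $\nu$ is below a threshold depending only on $\delta$. In particular, $\zeta\ge1/2$, $\rho\le1/4$ and $m\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $B$.

*Step 1: the points of one phase.* Let $q=1-\epsilon$ and $\xi_j=q^j$. Let $K$ be the first index with $\xi_K\le1/2$. Then $K\ge1/(2\epsilon)$ and $\xi_K\ge1/4$. For $0\le j\le K$ define
$$y_j=\Big(\xi_j,\ \xi_j^2,\ \frac{(-1)^j\epsilon\xi_j}{1+q},\ \frac{(-1)^j\epsilon(1+q)\xi_j^2}{1+q^2}\Big),\qquad A=\operatorname{diag}\Big(1,\ 1+q,\ \frac{1+q}\epsilon,\ \frac{1+q^2}\epsilon\Big).$$
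Then $\|y_j\|\le2$, $\langle y_0,y_j\rangle>0$, $I-\epsilon A=\operatorname{diag}(q,q^2,-q,-q^2)$, and
$$Ay_j=\big(\xi_j,\ (1+q)\xi_j^2,\ (-1)^j\xi_j,\ (-1)^j(1+q)\xi_j^2\big).$$
Consequently $\|Ay_j\|^2\le10$, and for $j<K$,
$$y_{j+1}=y_j-\epsilon Ay_j,\qquad \langle A^2y_j,Ay_j\rangle=\|Ay_j\|^2/\epsilon,\qquad \|Ay_j\|^2\ge1/2. \tag{14}$$

In $\mathbb R^4\times\mathbb R^4$, put
$$p_j=(y_j,0)\quad(0\le j\le K),\qquad p_{K+2}=(0,\zeta y_0),\qquad p_{K+1}=p_K-\tfrac23\epsilon\vartheta(p_K-p_{K+2}).$$
For $j<K$ let $g_j=(Ay_j,0)$ and $h_j=\epsilon$. For $j=K,K+1$ let $g_j=\vartheta(p_j-p_{K+2})$, with $h_K=2\epsilon/3$ and $h_{K+1}=1/\vartheta$. Then $p_{j+1}=p_j-h_jg_j$ for $0\le j\le K+1$.

Each step with $j\le K$ has length at most $C\epsilon$ and lowers the first coordinate by at least $c\epsilon$. Writing $p^{(1)},p^{(2)},\dots$ for coordinates, we get
$$\|p_l-p_j\|\le C|p_l^{(1)}-p_j^{(1)}|\qquad(0\le j,l\le K+1). \tag{15}$$

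*Step 2: the leader.* Consider the convex quadratics
$$P(p)=\frac\vartheta2\big(\|p-p_{K+2}\|^2-\|p_{K+2}\|^2\big),\qquad Q(y,y')=\frac12\langle Ay,y\rangle-Q_0,$$
where $Q_0$ is fixed by $Q(p_K)=P(p_K)-\frac\epsilon4\|g_{K-1}\|^2$. Since $P(p_K)=\frac\vartheta2\|y_K\|^2$, we have $Q_0\ge0$. Let $R_j=Q$ for $j<K$, and $R_j=P$ for $j=K,K+1$. Then $g_j=\nabla R_j(p_j)$. Put
$$f_j=R_j(p_j)\quad(0\le j\le K+1),\qquad f_{K+2}=f_{K+1}-\rho h_{K+1}\|g_{K+1}\|^2.$$
By (14) and these definitions, the decreases and the values of $\tau$ produced by (7) are as follows.

| Step $j$ | $h_j$ | $(f_j-f_{j+1})/(h_j\Vert g_j\Vert^2)$ | Next value of $\tau$ |
|---|---|---|---|
| $0,\dots,K-2$ | $\epsilon$ | $1/2$ | $1/\epsilon$ |
| $K-1$ | $\epsilon$ | $1/4$ | $3/(2\epsilon)$ |
| $K$ | $2\epsilon/3$ | $1-\epsilon\vartheta/3$ | $\vartheta$ |
| $K+1$ | $1/\vartheta$ | $\rho$ | $\delta^J/\epsilon$ |

For $j\le K$ we have $c\le f_K\le f_j\le\frac12\langle g_j,p_j\rangle$. The triple with index $K+1$ differs by $O(\epsilon)$ from the one with index $K$. Hence
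$$f_j\ge c,\qquad \langle g_j,p_j\rangle-f_j\ge c\qquad(0\le j\le K+1). \tag{16}$$

We claim that, for $0\le j,l\le K+1$,
$$f_l-R_j(p_l)\ge\epsilon/16\qquad\text{whenever }R_j\ne R_l. \tag{17}$$
For $l<K$, the table and (14) give $f_l-P(p_K)\ge(K-l)\epsilon/8$, while
$$P(p_l)-P(p_K)\le2\vartheta\|p_l-p_K\|\le2\sqrt{10}\,\vartheta(K-l)\epsilon.$$
This proves (17) for $l<K$. At $p_K$ we have $P-Q\ge\epsilon/8$. The segment from $p_K$ to $p_{K+1}$ has length at most $2\vartheta\epsilon$, and $\|\nabla(P-Q)\|\le4$ on it. This proves (17) for $l=K,K+1$.

It follows that the triples $(p_j,g_j,f_j)$, $0\le j\le K+1$, satisfy (5) with an absolute constant. Indeed, with $d=p_l-p_j$,
$$f_l-f_j-\langle g_j,d\rangle=\big(f_l-R_j(p_l)\big)+\tfrac12\langle\nabla^2R_j\,d,d\rangle.$$
The last term is at least $c\|d\|^2$ by (15). If $R_j=R_l$, the first term vanishes and the last is also at least $\frac\epsilon4\|g_l-g_j\|^2$, because $\|\nabla^2R_j\|\le2/\epsilon$. If $R_j\ne R_l$, the first term is at least $c\epsilon\|g_l-g_j\|^2$, by (17) and the boundedness of the $g_j$.

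*Step 3: the followers.* Let $w_1=f_{K+2}/\zeta^2$ and $w_m=f_0$, and let $w_1,\dots,w_m$ be an arithmetic progression. Since $f_{K+2}=f_K-O(\nu)$, we have $c\le w_d\le C$ and $|w_{d+1}-w_d|\le C\nu$. Define
$$H(p)=(p^{(1)})^2-p^{(2)}+\nu p^{(1)}+\frac{(p^{(3)})^2+(p^{(4)})^2}\epsilon.$$
For $0\le j\le K+1$ we have $H(p_j)=O(\nu)$ and $\|\nabla H(p_j)\|\le C$. Moreover,
$$\langle\nabla H(p_j),p_j\rangle\ge c,\qquad \langle\nabla H(p_j),g_j\rangle\ge c,\qquad H(p_j)-H(p_{j+1})\ge c\nu h_j, \tag{18}$$
where the last inequality is asserted only for $j\le K$.

For $j<K$, substitution shows that both inner products in (18) are at least $\xi_j^2$ and that the decrease is at least $\nu\epsilon\xi_j$. For $j,l\in\{K,K+1\}$ we have $\langle\nabla H(p_j),p_l\rangle=\xi_K^2+O(\nu)$ and $\langle\nabla H(p_j),g_l\rangle=\vartheta\langle\nabla H(p_j),p_l\rangle$. These relations give the remaining cases, since $H(p_K)-H(p_{K+1})\ge h_K\langle\nabla H(p_{K+1}),g_K\rangle$ by convexity.

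For $1\le d<m$, a follower of type $d$ receives the triples $(p_j,\hat g_j,\hat f_j)$, $0\le j\le K+1$, where
$$\hat g_j=\Gamma\nabla H(p_j),\qquad \hat f_j=w_d+\Gamma\big(H(p_j)-H(p_0)\big).$$
By (18) and $\rho\le\nu$, we can fix an absolute constant $\Gamma\ge1$ such that
$$\langle\hat g_j,p_j\rangle\ge w_d+1,\qquad \langle\hat g_j,g_j\rangle>\|g_j\|^2,\qquad \hat f_j-\hat f_{j+1}\ge\rho h_j\|g_j\|^2, \tag{19}$$
the last again for $j\le K$. Since $w_d-C\nu\le\hat f_j\le w_d$, these triples satisfy (16). They come from one convex quadratic with Hessian $\Gamma\nabla^2H$, so they satisfy (5) by the argument of Step 2.

Finally, $\hat f_{K+1}-\zeta^2w_{d+1}\ge(1-\zeta^2)w_{d+1}-C\nu\ge(cB-C)\nu$. We fix $B$ so large that
$$\hat f_{K+1}-\zeta^2w_{d+1}\ge\rho h_{K+1}\|g_{K+1}\|^2. \tag{20}$$

*Step 4: joining the phases.* Let $T\ge4$ and $n=4T$. Write $\mathbb R^n=E_0\oplus\dots\oplus E_{T-1}$, where the $E_l$ are orthogonal copies of $\mathbb R^4$ indexed modulo $T$. Phase $l=0,1,2,\dots$ is a copy of the above construction in $E_l\oplus E_{l+1}$. Its points and gradients are multiplied by $\zeta^l$, and its values by $\zeta^{2l}$. The copy of $p_{K+2}$ in phase $l$ is then the copy of $p_0$ in phase $l+1$.

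For objective $i$, let $d\in\langle m\rangle$ satisfy $d\equiv l-i\pmod m$. In phase $l$ this objective is the leader if $d=m$, and a follower of type $d$ otherwise. In either case it starts the phase with the value $\zeta^{2l}w_d$. In particular, the leader of phase $l$ starts the next phase with the value $\zeta^{2l+2}w_1=\zeta^{2l}f_{K+2}$, as the table requires. Every objective also receives the triple $(0,0,0)$.

We check (5) for the triples of one objective. Pairs within a phase were treated above, and pairs involving the origin satisfy (5) by (16). Let $(x,g,f)$ and $(x',g',f')$ belong to phases $l\ne l'$, and put $s=\zeta^{\min\{l,l'\}}$. Then $\|x'-x\|+\|g'-g\|\le Cs$. By (16),
$$f'-f-\langle g,x'-x\rangle=f'+(\langle g,x\rangle-f)-\langle g,x'\rangle\ge cs^2-\langle g,x'\rangle.$$
There are four possibilities for the last inner product.

- If $l'=l+1$, it is nonpositive. In the common block, $g$ is a nonpositive multiple of $y_0$ and $x'$ is a positive multiple of some $y_j$.
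- If $l'=l-1$, it is $O(\epsilon s^2)$, because the second block of $p_j$ is $O(\epsilon)$ for $j\le K+1$.
- If $2\le|l-l'|\le T-2$, it is zero.
- If $|l-l'|\ge T-1$, it is at most $C\zeta^{T-1}s^2$.

For large $T$, therefore, (5) holds for all pairs with an absolute constant $c_0\in(0,1]$. Lemma 2.1 gives $c_0$-strongly convex interpolants $G_1,\dots,G_m$ with $3/(c_0\epsilon)$-Lipschitz gradients, all minimized at $0$. Put $F_i=\epsilon G_i$, $a=c_0\epsilon$ and $b=3/c_0$.

*Step 5: MSD-I follows the prescribed points.* Start at the first point of phase $0$. Running MSD-I on $F$ with $\tau_0=1$ gives the same iterates as running it on $G$ with $\tau_0=1/\epsilon$, so we work with $G$.

By (19) and Remark 2.1, at every point of a phase the multiplier is the unit vector of the leader, and the direction is the leader's negative gradient. The stepsize $h_j$ satisfies (6): for the leader by the table, and for the followers by (19) and (20). The table also shows that $h_j$ is the first trial stepsize, except at the start of a phase $l\ge1$. There the trials are $\epsilon\delta^{-J},\dots,\epsilon\delta^{-1},\epsilon$, and we must show that all but the last are rejected.

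Take any follower $G_i$ and omit the scaling of the phase. Substitution gives $\langle\nabla H(p_1),g_0\rangle=-5+O(\nu)$ and $H(p_0)-H(p_1)=O(\nu\epsilon)$. For $\alpha\ge\epsilon/\delta$ and small $\nu$, convexity at $p_1$ yields
$$G_i(p_0-\alpha g_0)-G_i(p_0)\ge\hat f_1-\hat f_0-(\alpha-\epsilon)\langle\hat g_1,g_0\rangle\ge\epsilon\big(4(\delta^{-1}-1)-C\nu\big)>0.$$
So these trials are rejected. By induction, MSD-I visits exactly the points of the successive phases.

*Step 6: the choice of $J$.* Choose $J$ so that $3/(c_0^2\kappa)\le\epsilon<3/(c_0^2\delta\kappa)$. Then $b/a\le\kappa$ and $\nu\le3\eta/(c_0^2\delta)$. If $\eta_0$ is small enough, $J$ is positive and $\nu$ is below the required threshold. The iterate $x^k$ belongs to a phase $l\le k/K\le2\epsilon k$. Since $\zeta\ge e^{-2B\nu}$,
$$\|x^k\|\ge c\zeta^l\|x^0\|\ge c\exp(-4B\nu\epsilon k)\|x^0\|.$$
The bounds on $\nu$ and $\epsilon$ now give the theorem. $\square$

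Let $R(m,\rho,\kappa)$ be the supremum of $\limsup_k\|x^k-\bar x\|^{1/k}$ over all infinite runs of MSD-I, in any dimension, on problems with $m$ objectives that satisfy (A1) with $b/a\le\kappa$.

**Corollary 5.1.** *Let $\rho\le1/2$ and $\kappa\ge\max\{2,m\}$. With positive constants $c,C$ depending only on $\delta$,*
$$\frac c\kappa\Big(\rho+\frac1{m\ln(2+1/(m\rho))}\Big)\le1-R(m,\rho,\kappa)\le\frac C\kappa\Big(\rho+\frac1m\Big).$$
*If also $\kappa\ge2^{1/(m\rho)}$, the logarithm can be deleted, and (3) holds.*

*Proof.* The right inequality follows from Theorem 5.1, since $1/\kappa\le1/m$. For the left inequality, enlarge $b$ so that $b/a=\kappa$ and note that $\sigma\ge\delta$. Then use the bounds $M_1$ and $M_2$ of Theorem 3.1. Under the additional condition, $S\ge1/(m\rho)$, so $M_3\le384m$. $\square$

**Remark 5.1.** The functions in Theorem 5.1 need not be twice differentiable. For any fixed number of iterations they can be made $C^\infty$, with constants $a/2$ and $2b$. To do so, mollify them. Then restore the values and gradients at the origin and at the finitely many iterates by adding affine functions multiplied by fixed cutoff functions. These corrections tend to zero in $C^2$ with the mollification radius. Step 5 used only convexity and the prescribed triples, so these iterates are unchanged.

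### 5.2. The MSD-II algorithm

The following examples show that the assumptions of [5, Theorem 3.2] do not suffice for MSD-II, and that the threshold in Theorem 4.1(i) cannot be raised.

**Proposition 5.1.** *Let $\rho,\delta\in(0,1)$. MSD-II can cycle through noncritical points in each of the following settings:*

(i) *any number of $C^\infty$ objectives satisfying (A2), with any prescribed $\kappa_*>2$;*

(ii) *three quadratic objectives on $\mathbb R^2$ satisfying (A2) with $\kappa_*<8$.*

*Proof.* (i) Since $\kappa_*>2$, there are $\varepsilon\in(0,1)$ and an even $C^\infty$ function $\chi:\mathbb R\to[1,\kappa_*]$ such that $\int_0^1\chi=2$ and $\chi(x)=1$ for $|x|\ge1-\varepsilon$. Choose $0<\mu\le\min\{\varepsilon/2,\,2(1-\rho)\}$. Let all objectives equal an even function $f$ with $f''=\mu\chi$.

At $x^0=1$ we have $v^0=-2\mu$, and $f''=\mu$ between $x^0+v^0$ and $x^0$. Thus $t_0=1$ and $s_0=1/\mu$, which gives $x^1=-1$. By symmetry, $x^2=1$.

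(ii) Consider the equilateral triangle with vertices $x^0=(0,0)$, $x^1=(1,0)$ and $x^2=(1/2,\sqrt3/2)$, and put $x^3=x^0$. Let
$$F_1(x)=\tfrac12x_1^2-\tfrac65x_1x_2+2x_2^2-x_1.$$
Its Hessian has the eigenvalues $(25\pm\sqrt{369})/10$, whose ratio is below $8$. Let $F_2$ and $F_3$ be its images under the two nontrivial rotations of the triangle.

We have $\nabla F_1(x^0)=-(x^1-x^0)$, and
$$\langle\nabla F_1(x^1),x^2-x^1\rangle=-\frac{3\sqrt3}5<-1,\qquad \langle\nabla F_1(x^2),x^3-x^2\rangle=\frac{3\sqrt3}5-\frac{11}4<-1.$$
By symmetry and Remark 2.1, $v(x^k)=x^{k+1}-x^k$ at each vertex, and $\varphi_k$ is the objective whose gradient there is $-v(x^k)$. Its curvature along that edge is $1$. Hence $s_k=1$, whatever the value of $t_k$, and MSD-II runs around the triangle forever. $\square$

## 6. Conclusion

We have shown that the worst-case convergence factor of MSD-I on strongly convex problems is $1-\Theta((\rho+1/m)/\kappa)$ for $\rho\le1/2$ and large $\kappa$. For small Armijo parameters, the rate is therefore governed by the number of objectives. We have also shown that MSD-II converges linearly for $\kappa_*<2$, can cycle for every $\kappa_*>2$, and converges with factor $\sqrt{1-\delta/\kappa_*}$ once a gradient test is added.

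Some questions remain. We do not know whether the logarithm in Corollary 5.1 is needed for moderate $\kappa$, and our bounds need not match when $\kappa<\min\{m,1/\rho\}$. For MSD-II we have not treated the borderline case $\kappa_*=2$. For quadratic objectives, its exact threshold lies between $3+2\sqrt2$ and $8$.
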